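# Perfect Recovery on Random Intersection Graphs with Hidden Nonlinearities: A Degree Hierarchy for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much feature noise a graph neural network can remove by placing nonlinearities between its message passing layers. The setting is the noisy random intersection graph of Liu and Austern, with $n$ vertices and binary features of dimension $d$ and sparsity $s$. We show that the answer is governed by the degree $D$ of the network as a polynomial in the features. When the graph is above the Kesten–Stigum scale and $n\ge sd$, the largest noise variance at which a thresholded network of fixed degree $D$ recovers the features is
$$\sigma^2=\frac nd\,s^{1-1/D}$$
up to logarithmic factors. The impossibility half holds for every depth, width and choice of weights. The other half is achieved by a narrow network built from neighborhood averages and entrywise products, which also recovers the vertex matching. Thus linear propagation stops at $n/d$, one multiplication gains a factor $\sqrt s$, and logarithmic degree reaches the information-theoretic limit up to logarithmic factors.

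## 1 INTRODUCTION

A graph neural network (GNN) alternates neighborhood averaging with nonlinear activations. Whether the hidden activations are needed is a long-running question. Deleting them costs little on standard benchmarks [Wu et al., 2019]. In the two-class contextual block model, optimal nonlinear aggregation over a neighborhood improves on linear aggregation by at most a constant factor when the features are noisy [Wei et al., 2022].

Liu and Austern [2025] introduced a model in which this question takes a different form. Each vertex has about $s$ of $d$ binary features, and vertices with enough common features are adjacent. They proved that one neighborhood average followed by a threshold recovers the features from Gaussian noise, and hence matches two copies of the graph. They also determined the noise tolerance of this network up to logarithms. Its only nonlinearity is at the output.

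In their model every vertex lies in about $s$ communities, one per feature. Averaging cannot select the community relevant to a given coordinate, so it collects noise from all of them. We show that no linear propagation removes this interference, that hidden nonlinearities do, and we determine the rate at which they remove it.

### 1.1 Contributions

1. For each $D$ we construct a GNN of degree $D$ that recovers the features and the matching up to noise variance $(n/d)\min\{s,n/d\}^{1-1/D}$, ignoring logarithms. When $s$ and $n/d$ are powers of $n$, degree two already beats the guarantee of Liu and Austern by a power of $n$.
2. We prove that beyond $(n/d)s^{1-1/D}$, no network of fixed degree $D$ predicts a feature better than guessing. The two bounds meet when $n\ge sd$, and always when $D=1$.
3. We prove that the position of the nonlinearity matters. An arbitrary readout applied after polylogarithmically many linear graph filters gains only logarithmic factors over $n/d$.

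### 1.2 Limitations

1. For $D\ge2$ and $n\ll sd$, the two bounds do not meet.
2. The impossibility results concern the features. They do not exclude finding the matching without them, and they do not cover non-polynomial hidden activations.
3. Each layer of our network listens to its own batch of vertices. The results are asymptotic, the logarithmic factors are not optimized, and we report no experiments.

### 1.3 Related work

The closest work is Liu and Austern [2025], whose model, averaging layer and assignment step we use. Chen et al. [2021] separate GNNs from linear propagation followed by a readout in expressive power, whereas our separation is statistical. Laha et al. [2026] show that attention beats plain aggregation when spurious edges must be discarded. Our graph has no spurious edges, and our lower bounds allow any graph-dependent reweighting. Vinas and Amini [2024], Wang et al. [2024] and Baranwal [2026] study depth in block models with disjoint classes. The polynomial networks of Vinas and Amini are polynomial in the adjacency matrix, so they have degree one in our sense. Göbel et al. [2025] recover the cliques of dense random intersection graphs from the edges alone by sum-of-squares.

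Several ingredients are borrowed. Our network simulates a tensor power iteration [Anandkumar et al., 2014]. Layerwise sampling appears in Chen et al. [2018], and removal of the top eigenvector in Wang et al. [2024]. Measuring estimators by their degree follows the low-degree literature [Schramm and Wein, 2022], although we count only the degree in the features. The use of influence bounds with anticoncentration to control threshold functions comes from Diakonikolas et al. [2014]; see Diakonikolas et al. [2025] for testing lower bounds against such functions.

### 1.4 Notations

A matrix $X$ has rows $x_i$ and entries $x_i(k)$. For a binary vector, $|x|$ is its number of ones. We write $e_k$ for a standard basis vector, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Limits are taken as $n\to\infty$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed parameter $t$ below, and $A\ll B$ means $A=o(B)$.

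## 2 PROBLEM DEFINITION

**Definition 1** (Noisy and incomplete random intersection graph; Liu and Austern). Fix an integer $t\ge1$. Let $X\in\{0,1\}^{n\times d}$ have independent Bernoulli entries of mean $p=s/d$. An observation $G=(Y,E)$ consists of $Y=X+\sigma\mathcal E$, where $\mathcal E$ has independent standard Gaussian entries, and an edge set $E$ that keeps each pair with $\langle x_i,x_j\rangle\ge t$ independently with probability $q$.

We see two observations $G,G'$ that are independent given $X$. The second is relabeled by an unknown permutation $\pi^*$. Put
$$\theta=s^2/d,\qquad m=n(\theta/t)^t,$$
so that $m$ is the order of the average degree before subsampling. We assume throughout that, for a sufficiently large constant $C=C(t)$,
$$\min\Bigl\{s,\ \frac nm,\ \frac{qm}{s^2}\Bigr\}\ge\log^Cn.\tag{1}$$
Up to constants, $qm/s^2$ is the Kesten–Stigum ratio: the observed degree times the squared second eigenvalue of the averaging operator (Lemma 1). For $\sigma\ge1$, the theorem of Liu and Austern already requires $qm/s^2\gg\log n$.

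**Definition 2** (Network of degree $D$). An estimator $Z$ of $X$ has degree $D$ if $z_i(k)=\mathbb 1\{F_{ik}(Y)\ge0\}$, where each $F_{ik}$ is a polynomial of degree at most $D$ in all entries of $Y$. Its coefficients may be arbitrary functions of $E$ and of independent randomness.

**Definition 3** (Decoupled network). An estimator is decoupled with $w$ filters if $z_i$ is an arbitrary function of $E$ and $W_iY$, where $W_i\in\mathbb R^{w\times n}$ is a function of $E$. Independent randomness is again allowed.

The network of Liu and Austern has degree one. A GNN with $\ell$ linear layers $U\mapsto AU\Theta+U\Theta'$, for a graph operator $A$ and any weight matrices, followed by any vertexwise perceptron, is decoupled with $w=\ell+1$.

## 3 MAIN RESULTS

Let $L=2\lceil5\log n\rceil$ and $n_0=\lfloor n/\log^3n\rfloor$. Let $\lambda=(1+o(1))t/s$ be the deterministic number defined in Lemma 1. A *fresh batch* is a set $B$ of $n_0$ vertices, chosen independently of the data and disjoint from all earlier batches. An *averaging layer* takes a fresh batch and maps $U\in\mathbb R^{n\times d}$ to the matrix with rows
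$$\frac{1}{\lambda\,|N_i\cap B|}\sum_{j\in N_i\cap B}u_j.$$
Here $N_i$ is the neighborhood of $i$, and an empty average is zero. A *smoothing block* $\mathsf S$ applies $L$ averaging layers and then subtracts the mean row of one more fresh batch. The network is
$$U^{(1)}=\mathsf SY,\qquad U^{(b+1)}=\mathsf S\bigl(\mathsf SU^{(b)}\odot\mathsf SU^{(1)}\bigr),\qquad z_i(k)=\mathbb 1\{u_i^{(D)}(k)\ge\tfrac12\},\tag{2}$$
where every occurrence of $\mathsf S$ uses new batches.

We split the vertices into two halves and run (2) twice, taking all batches from one half and reading the output on the other. For $D\le\lceil\log n\rceil$ there are enough vertices to do so. The result has degree $D$ and $O(D\log n)$ layers, and it never mixes feature coordinates. Since $4uv=(u+v)^2-(u-v)^2$, a quadratic activation suffices. Finally we compute $Z'$ from $G'$ and solve
$$\hat\pi=\arg\min_\pi\sum_i\|z_i-z'_{\pi(i)}\|^2.$$

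**Theorem 1** (Perfect recovery). *Let $1\le D\le\lceil\log n\rceil$ and $\Lambda=\min\{s,n/d\}$. If*
$$\sigma^2\le\frac nd\cdot\frac{\Lambda^{1-1/D}}{\log^Cn},$$
*then $Z=X$ and $\hat\pi=\pi^*$ with probability tending to one.*

The intuition is as follows. After smoothing, coordinate $k$ at vertex $i$ is close to $\langle h,x_i\rangle$, where $h(k)$ is near $1$ and the other entries of $h$ have variance about $\tau^2=\sigma^2d/(ns)$. The vertex sees the sum of $s$ such entries, so a threshold needs $s\tau^2\ll1$. No vertex has access to the individual entries. Nevertheless, multiplying two signals at the vertices and smoothing again multiplies their coefficient vectors entrywise (Lemma 3). At degree $D$ the requirement becomes $s\tau^{2D}\ll1$. Appendix C gives the proof.

**Theorem 2** (Impossibility at degree $D$). *Fix $D$ and suppose that $\sigma^2\gg(n/d)s^{1-1/D}$. For every network of degree $D$, uniformly in $i$ and $k$,*
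$$\mathbb P(z_i(k)=1\mid x_i(k)=1)-\mathbb P(z_i(k)=1\mid x_i(k)=0)\to0\quad\text{and}\quad\mathbb P(z_i=x_i)\to0.$$

**Theorem 3** (Impossibility without hidden nonlinearities). *Suppose that $\sigma^2\gg wn/(d\log d)$. For every decoupled network with $w$ filters, $\mathbb P(z_i=x_i)\to0$ uniformly in $i$.*

Both proofs use the fact that the graph does not reveal which community belongs to which coordinate. They remain valid for a network that is told $X$ up to the order of its columns. They appear in Appendix D.

**Table 1.** Largest noise variance for feature recovery when $n\ge sd$, up to logarithms. The examples have $q=1$.

| Network | Variance | $t=1,\ s=n^{0.3},\ d=n^{0.7}$ | $t=2,\ s=n^{0.2},\ d=n^{0.6}$ |
|---|---|---|---|
| Liu and Austern | $qm/s^2$ | $n^{0.3}$ | $n^{0.2}$ |
| Degree 1, any depth | $n/d$ | $n^{0.3}$ | $n^{0.4}$ |
| Degree 2 | $n\sqrt s/d$ | $n^{0.45}$ | $n^{0.5}$ |
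| Degree 4 | $ns^{3/4}/d$ | $n^{0.525}$ | $n^{0.55}$ |
| Degree $\lceil\log n\rceil$ | $ns/d$ | $n^{0.6}$ | $n^{0.6}$ |

**Remark 1** (Depth and degree). We have $qm/s^2\asymp q\theta^{t-1}n/d$. Depth alone removes the factor $q\theta^{t-1}$ and nothing more. In particular, for $t=1$ and constant $q$, the shallow network of Liu and Austern is optimal up to logarithms among linear networks of all depths.

**Remark 2** (The top of the hierarchy). Exchanging two columns of $X$ leaves both graphs unchanged, and moves the law of $(Y,Y')$ by Kullback–Leibler divergence $O(np/\sigma^2)$ with high probability. So for $\sigma^2\gg ns/d$, no estimator recovers $X$ with probability above $1/2+o(1)$. To come within logarithms of this limit, a decoupled network needs at least $s/\operatorname{polylog}n$ filters. Network (2) stores a bounded number of values per vertex and coordinate.

**Remark 3** (Unknown parameters). The proof shows that all outputs are within $o(1)$ of the true entries. Omitting the factors $1/\lambda$ only rescales them. One may therefore threshold at half the largest output, without knowing $s$, $t$, $q$ or $\sigma$.

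## 4 OPEN PROBLEMS

When $n\ll sd$, the guarantee of Theorem 1 saturates at $(n/d)^2$, because of sampling error in the products. Is this a true barrier for networks that store few values per coordinate? It would also be interesting to analyze (2) without fresh batches, and to learn whether gradient descent finds the multiplication when the activations are ReLUs.

## A PRELIMINARIES

Take $n$ large and set
$$\delta=(\log n)^{-C/2},\qquad r=\lceil\log n\rceil,\qquad 1/r'=1/2-1/r.$$
Condition (1) gives
$$\theta\le\log^{-3}n,\qquad d/n\le s^2/m\le s^2/(qm)\le\delta^2,\qquad 1/s\le\delta^2.$$
We write $A\preceq B$ if $A\le B\log^cn$, where $c$ depends on neither $C$ nor $D$. Only finitely many exponents $c$ occur, and $C$ is chosen last. Thus $A\preceq\delta^{1/4}B$ implies $A=o(B)$. We write $A\approx B$ for $A=(1+O(\log^{-3}n))B$.

For a random variable $V$, let $[\![V]\!]=(\mathbb E|V|^r)^{1/r}$. Markov's inequality gives
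$$\mathbb P(|V|>e^5[\![V]\!])\le n^{-5}.\tag{3}$$
On any probability space, Hölder's inequality gives $\|\psi g\|_2\le\|\psi\|_{r'}\|g\|_r$ and $\|\psi g\|_{r'}\le\|\psi\|_2^{1-4/r}\|\psi\|_\infty^{4/r}\|g\|_r$. Hence
$$\|\psi\|_2\le A,\quad\|\psi\|_\infty\le n^2A\quad\Longrightarrow\quad\|\psi g\|_{r'}\lesssim A\|g\|_r.\tag{4}$$

**Proposition 1** (Rosenthal–Burkholder; Pinelis, 1994, Theorem 4.1). *For martingale differences $\Delta_j$ and every $\ell\ge2$,*
$$\Bigl\|\sum_j\Delta_j\Bigr\|_\ell\lesssim\sqrt\ell\,\Bigl\|\Bigl(\sum_j\mathbb E_{j-1}\Delta_j^2\Bigr)^{1/2}\Bigr\|_\ell+\ell\,\bigl\|\max_j|\Delta_j|\bigr\|_\ell.$$

Let $V$ be a function of $N\le n$ independent inputs. Suppose that $V_j$ does not depend on input $j$, and let $\mathbb E^j$ integrate out that input. The Doob differences of $V$ equal $(\mathbb E_j-\mathbb E_{j-1})(V-V_j)$. So Proposition 1, the inequalities of Jensen and Minkowski, and $N^{1/r}\le e$ give
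$$[\![V-\mathbb EV]\!]\preceq\max_j\Bigl\{\sqrt N\,[\![(\mathbb E^j(V-V_j)^2)^{1/2}]\!]+[\![V-V_j]\!]\Bigr\}.\tag{5}$$
In particular, a centered average of $N$ independent copies of $W$ has norm $\preceq[\![W]\!]/\sqrt N$.

Let $\mu_u$ be the uniform law on the slice $\{x\in\{0,1\}^d:|x|=u\}$. Let $\mathcal Z=\{h\in\mathbb R^d:\sum_lh(l)=0\}$, and let $J$ be the orthogonal projection onto $\mathcal Z$.

**Proposition 2** (Johnson scheme; see Godsil and Meagher, 2016, Chapter 6). *For $1\le u\le d/2$, we have $L^2(\mu_u)=\bigoplus_{i=0}^u\mathcal H_{u,i}$, where $\mathcal H_{u,i}$ is the irreducible representation of the symmetric group of shape $(d-i,i)$. The space $\mathcal H_{u,0}$ consists of the constants, and $\mathcal H_{u,1}=\{\langle h,\cdot\rangle:h\in\mathcal Z\}$. For $j\le u$ and $f\in\mathcal H_{u,i}$,*
$$\sum_{|T|=j}\Bigl(\int f\prod_{l\in T}x(l)\,d\mu_u\Bigr)^2=\binom{u-i}{j-i}\binom{d-j-i}{u-j}\binom du^{-1}\|f\|^2_{L^2(\mu_u)},$$
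*with value zero if $i>j$.*

**Proposition 3** (Carbery and Wright, 2001). *A nonzero polynomial $H$ of degree at most $D$ in independent standard Gaussians satisfies $\mathbb P(|H|\le\eta\|H\|_2)\lesssim D\eta^{1/D}$ for all $\eta>0$.*

**Proposition 4** (Matrix Chernoff; Tropp, 2012). *Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices, each of operator norm at most $R$. If $\|\mathbb E\Sigma\|_{\rm op}\le K$, then $\mathbb P(\|\Sigma\|_{\rm op}\ge2K)\le d(e/4)^{K/R}$.*

## B AUXILIARY LEMMAS

Let $I=\{u\in\mathbb Z:|u-s|\le\sqrt s\log n\}$. By the Chernoff bound, all $|x_i|$ lie in $I$ with probability $1-o(1)$. In Appendices B and C we condition on this event. The rows remain independent, with common law $\mu=\sum_{u\in I}\mu(u)\mu_u$. Define
$$\kappa(x,x')=\mathbb 1\{\langle x,x'\rangle\ge t\},\qquad\rho(x)=\int\kappa(x,\cdot)\,d\mu,\qquad\bar\rho=\int\rho\,d\mu,$$
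$$Pf(x)=\frac1{\rho(x)}\int\kappa(x,\cdot)f\,d\mu,\qquad d\nu=\frac\rho{\bar\rho}\,d\mu.$$
The Markov operator $P$ is self-adjoint on $L^2(\nu)$. Function norms and the inner product $(f,g)$ refer to $\nu$ unless stated otherwise.

**Lemma 1** (Spectrum). *We have $\rho(x)\approx\bar\rho\approx\theta^t/t!\asymp m/n$. There are $\lambda\approx t/s$ and a function $\phi\approx1$ on $I$ with the following properties.*

*(a) For $h\in\mathcal Z$, the function $v_h(x)=\phi(|x|)\langle h,x\rangle$ satisfies $Pv_h=\lambda v_h$.*

*(b) If $f$ is orthogonal to the constants and to all $v_h$, then $\|Pf\|_{L^2(\mu_u)}\le\frac\lambda2\|f\|_2$ for every $u\in I$.*

*Proof.* Let $T_{u,u'}:L^2(\mu_{u'})\to L^2(\mu_u)$ have kernel $\kappa$. It commutes with coordinate permutations, so it maps $\mathcal H_{u',i}$ into $\mathcal H_{u,i}$ by Schur's lemma. We treat $i=0$, $i=1$ and $i\ge2$ separately, and obtain (b) with $o(\lambda)$ in each case. Inclusion–exclusion gives
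$$\kappa(x,x')=\sum_{j\ge t}(-1)^{j-t}\binom{j-1}{t-1}\sum_{|T|=j}\prod_{l\in T}x(l)x'(l).\tag{6}$$

*Case $i=0$.* Write $(u)_j$ for the falling factorial. By (6),
$$T_{u,u'}1=\frac{\binom ut\binom{u'}t}{\binom dt}\,g(u,u'),\qquad g(u,u')=\sum_{j\ge0}\frac{(-1)^j\,t}{(t+j)\,j!}\frac{(u-t)_j(u'-t)_j}{(d-t)_j}.$$
Term by term, $g=1+O(\theta)$, its first differences are $O(\theta/s)$, and its mixed second differences are $O(\theta/s^2)$. The first estimate gives the claim on $\rho$.

The mixed differences of $\log g$ are also $O(\theta/s^2)$. Summing them over rectangles in $I^2$ gives $T_{u,u'}1=a(u)a(u')(1+O(\epsilon))$ for some positive function $a$, where $\epsilon=\theta\log^2n/s=o(1/s)$. So on functions of $|x|$, the kernel of $P$ with respect to $\nu$ is $1+O(\epsilon)$. Such a function with mean zero therefore has $\|Pf\|_\infty\lesssim\epsilon\|f\|_2$.

*Case $i=1$.* Fix $x$ with $|x|=u$, $x(1)=1$ and $x(2)=0$, and let $x'\sim\mu_{u'}$. For $h\in\mathcal Z$, the operator $T_{u,u'}$ multiplies $\langle h,\cdot\rangle$ by $\mathbb E[\kappa(x,x')(x'(1)-x'(2))]$. Exchanging the first two coordinates of $x'$ shows that this equals
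$$\mathbb P\bigl(\langle x,x'\rangle=t,\ x'(1)=1,\ x'(2)=0\bigr)=\frac{\binom ut\binom{d-u}{u'-t}}{\binom d{u'}}\,\frac tu\Bigl(1-\frac{u'-t}{d-u}\Bigr)\approx\bar\rho\,\frac ts.$$
Thus $P$ sends $f(x)=\langle h_{|x|},x\rangle$, with all $h_u\in\mathcal Z$, to $\langle\sum_{u'}Q(|x|,u')h_{u'},x\rangle$, where $Q(u,u')\approx(t/s)\mu(u')$. The Perron eigenvalue and a suitably scaled Perron eigenvector of $Q$ satisfy $\lambda\approx t/s$ and $\phi\approx1$. This proves (a).

If $f$ is orthogonal to all $v_h$, then $\sum_uc_uh_u=0$ for some weights $c_u\approx\mu(u)$. Hence
$$\Bigl\|\sum_{u'}Q(u,u')h_{u'}\Bigr\|\le o(\lambda)\sum_{u'}\mu(u')\|h_{u'}\|.$$
This suffices, because $\|\langle h,\cdot\rangle\|_{L^2(\mu_u)}\approx\sqrt p\,\|h\|$.

*Case $i\ge2$.* The multiplier in Proposition 2 vanishes for $j<2$, and otherwise is at most $\binom{u-2}{j-2}(u/d)^j\le(4\theta)^j/s^2$. By (6) and Cauchy–Schwarz, the norm of $T_{u,u'}$ on these components is at most $\sum_{j\ge t}(8\theta)^j/s^2\lesssim\bar\rho/s^2$. Averaging over $u'$ and dividing by $\rho$ gives the factor $O(s^{-2})=o(\lambda)$. ∎

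By symmetry, $(v_h,v_{h'})=c_2\langle h,h'\rangle$, where $c_2=\int\phi^2x(1)(1-x(2))\,d\nu\approx p$. Define $\Gamma f\in\mathcal Z$ so that $v_{\Gamma f}$ is the orthogonal projection of $f$ onto $\{v_h\}$. Then
$$\Gamma f(l)=(\chi_l,f),\qquad\chi_l=v_{Je_l}/c_2,\qquad\|\chi_l\|_2\lesssim p^{-1/2},\qquad\|\chi_l\|_\infty\lesssim n.\tag{7}$$
For $j\ge0$, let $P_jf=\lambda^{-j}P^j(f-\int f\,d\nu)$. These operators are self-adjoint and satisfy $P_iP_j=P_{i+j}$ and $P_jv_h=v_h$. Cauchy–Schwarz gives
$$\|Pf\|_\infty\lesssim\bar\rho^{-1/2}\|f\|_2\lesssim\lambda\delta\sqrt n\,\|f\|_2.\tag{8}$$

**Lemma 2** (Repeated averaging). *The following hold uniformly in $j\ge1$.*

*(a) $\|P_jf\|_{L^2(\mu_u)}\lesssim\|f\|_2$ for $u\in I$, and $\|P_jf\|_{r'}\lesssim\|f\|_2$.*

*(b) $P_jf(x)=(\psi_{j,x},f)$, where $\psi_{j,x}$ has mean zero, $\|\psi_{j,x}\|_2\lesssim\sqrt d+2^{-j}\delta\sqrt n$ and $\|\psi_{j,x}\|_\infty\lesssim n$.*

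*(c) $\|P_jf-v_{\Gamma f}\|_\infty\le\|f\|_2/n$ if $j\ge L/2$.*

*Proof.* The first bound in (a) follows from Lemma 1. Applying Lemma 1(b) $j-1$ times and then (8) gives $\|P_jf-v_{\Gamma f}\|_\infty\lesssim2^{-j}\delta\sqrt n\|f\|_2$, which proves (c). Also $\|v_h\|_\infty\lesssim\sqrt s\|h\|\lesssim\sqrt d\|v_h\|_2$. Together these give the $L^2$ bound in (b) and $\|P_jf\|_\infty\lesssim\sqrt n\|f\|_2$. The rest of (a) follows from (4). Finally, $\|\psi_{1,x}\|_\infty\lesssim1/(\lambda\bar\rho)\lesssim n$, and $\psi_{j,x}=P_{j-1}\psi_{1,x}$ for $j\ge2$. ∎

Put $\|h\|_\circ=\sqrt p\,\|h\|+\|h\|_\infty$. The measure $\nu$ is at most twice the product Bernoulli law. Applying Proposition 1 under that law gives, for $h\in\mathcal Z$,
$$\|v_h\|_{2r}\preceq\|h\|_\circ\lesssim\sqrt s\,\|h\|_\infty,\qquad\|\langle h\odot h,\cdot\rangle\|_r\preceq\|h\|_\circ^2.\tag{9}$$

**Lemma 3** (Products). *After rescaling $\phi$ by a factor $\approx1$, for all $h,h'\in\mathcal Z$ and $j\ge1$,*
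$$\Gamma(v_hv_{h'})=J(h\odot h'),\qquad\|P_j(v_hv_{h'})\|_r\preceq\|h\|_\circ\|h'\|_\circ,\qquad\|P_j[x(k)]\|_\infty\lesssim1.$$

*Proof.* Let $m_i=\int\phi^3x(1)\cdots x(i)\,d\nu\approx p^i$ for $i\le3$, and let $c_3=m_1-3m_2+2m_3\approx p$. By symmetry,
$$\int\phi^3x(a)x(b)x(c)\,d\nu=m_3+(m_2-m_3)(\mathbb 1_{a=b}+\mathbb 1_{b=c}+\mathbb 1_{a=c})+c_3\mathbb 1_{a=b=c}.$$
Only the last term survives contraction with three vectors in $\mathcal Z$. Hence $\Gamma(v_hv_{h'})=(c_3/c_2)J(h\odot h')$. Multiplying $\phi$ by $c_2/c_3$ makes the constant equal to one. We keep this normalization from now on.

For the second claim, scaling and polarization reduce to $h=h'$. On a fixed slice $|x|=u$, symmetry gives, for $a\ne b$,
$$P_j[\phi^2x(a)]=A_0+A_1x(a),\qquad P_j[\phi^2x(a)x(b)]=B_0+B_1(x(a)+x(b))+B_2x(a)x(b).$$
By Lemma 2(a), these functions have $L^2(\mu_u)$ norms $O(\sqrt p)$ and $O(p)$. Restricting to each value of $(x(a),x(b))$ shows that $A_1,B_1,B_2=O(1)$ and $B_0=O(p)$. Summing the first identity over $a$ gives $|dA_0+uA_1|\lesssim\|\phi^2|x|\|_2\lesssim s$, so $A_0=O(p)$. Since $h\in\mathcal Z$,
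$$P_j(v_h^2)=(A_0-B_0)\|h\|^2+(A_1-2B_1-B_2)\langle h\odot h,x\rangle+B_2\langle h,x\rangle^2.$$
The coefficient bounds are uniform in $u$, so (9) proves the claim.

Finally, on each slice $P_j[x(k)]$ depends only on $x(k)$ and has $L^2$ norm $O(\sqrt p)$, so it is bounded. ∎

## C PROOFS OF THE PERFECT RECOVERY RESULTS

Fix a coordinate $k$ and one of the two runs of (2). Give every pair of vertices a Bernoulli$(q)$ coin, so that a pair is an edge when $\kappa=1$ and its coin shows one. Reveal the batches in the order they are used. The *past* consists of the features and noise of the used vertices and the coins among them.

For an unused vertex $i$, let $\omega_i$ collect its noise and its coins to used vertices. Given the past, the pairs $(x_i,\omega_i)$ are independent and identically distributed, and $x_i\sim\mu$ is independent of $\omega_i$. Coordinate $k$ of any signal computed so far equals $f(x_i,\omega_i)$, for a function $f$ determined by the past. We call $f$ a *state*. We write $\bar f(x)=\mathbb E_\omega f(x,\omega)$, and $\|f\|_r$ integrates over both $x\sim\nu$ and $\omega$.

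With probability $1-o(1)$, every unused vertex has a neighbor in every batch, because $qn_0\bar\rho\gg\log^2n$. We may therefore redefine empty averages. If a vertex with feature $x$ has no neighbor in $B$, average over all $j\in B$ with $\kappa(x,x_j)=1$. If there are none, use $P\bar f(x)$.

Each lemma below is conditional on the past at the start of the operation. The norm $[\![\cdot]\!]$ integrates over the new batches and over $\omega$.

**Lemma 4** (One layer). *Suppose that $\int\bar f\,d\nu=0$, and write the output of an averaging layer as $P_1\bar f+\xi$. For every $x$, the variable $\xi(x,\omega)$ has mean zero and $[\![\xi(x,\omega)]\!]\preceq\delta\|f\|_r$. For every fixed $\psi$ with $\int\psi\,d\nu=0$,*
$$[\![(\psi,\bar\xi)]\!]\preceq n^{-1/2}\bigl(\|f\|_r+\|P_1\bar f\|_r\bigr)\|\psi\|_{r'}.$$

*Proof.* Write $f_j=f(x_j,\omega_j)$ for $j\in B$. Condition on $\omega$ and on all $\kappa(x,x_j)$. The values being averaged are then independent, with mean $P\bar f(x)$ and $r$-norm $\lesssim\bar\rho^{-1/r}\|f\|_r\lesssim\|f\|_r$. There are at least $qn_0\bar\rho/2$ of them, outside an event of probability $e^{-\Omega(qn_0\bar\rho)}\le n^{-3r}$. So $\xi$ has mean zero, and (5) gives
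$$[\![\xi(x,\omega)]\!]\preceq\frac{\|f\|_r}{\lambda\sqrt{qm}}\lesssim\delta\|f\|_r.$$

For the second bound, normalize $\|\psi\|_{r'}=1$ and put $M=\|f\|_r+\|P_1\bar f\|_r$. Let $g(x)$ be the average of $f_j$ over $\{j\in B:\kappa(x,x_j)=1\}$, or $P\bar f(x)$ if this set is empty. By symmetry of the coins, $\lambda\bar\xi=g-P\bar f$.

Define $g_j$ in the same way with vertex $j$ omitted. Let $n_j(x)$ be the number of terms in that average, and set $\alpha(x)=n_0\rho(x)/(1+n_j(x))$. Then $g-g_j=\kappa(\cdot,x_j)(f_j-g_j)/(1+n_j)$, so
$$(\psi,g)-(\psi,g_j)=\frac{\rho(x_j)}{n_0\bar\rho}\Bigl[f_j\,P(\psi\alpha)(x_j)-P(\psi\alpha g_j)(x_j)\Bigr].\tag{10}$$

The count $n_j(x)$ is binomial. We have $\alpha\le2$ outside an event of probability $n^{-3r}$, and $\alpha\le n$ always. So (5) gives
$$[\![\alpha(x)-1]\!]\preceq m^{-1/2},\qquad[\![\alpha(x)(g_j(x)-P\bar f(x))]\!]\preceq m^{-1/2}\|f\|_r.$$
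Recall that $m^{-1/2}\lesssim\delta\lambda$. Set $R_1=\lambda+\|\psi(\alpha-1)\|_2$ and $R_2=\|\psi\alpha g_j\|_2$. Both are independent of vertex $j$. The inequalities of Minkowski and Hölder give
$$[\![R_1]\!]\lesssim\lambda,\qquad[\![R_2]\!]\lesssim\|\psi P\bar f\|_2+\lambda M\lesssim\lambda M.$$

Since $\psi$ has mean zero, $\|P\psi\|_2\le\lambda$. Thus $P(\psi\alpha)$ and $P(\psi\alpha g_j)$ have $L^2$ norms at most $R_1$ and $R_2$. By (8), their sup norms are $O(\sqrt nR_1)$ and $O(\sqrt nR_2)$. By (4), the root mean square of (10) over vertex $j$ is $O((MR_1+R_2)/n_0)$. Its absolute value is $O(\sqrt n(|f_j|R_1+R_2)/n_0)$. Now (5) yields $[\![(\psi,g-P\bar f)]\!]\preceq\lambda M/\sqrt n$. ∎

Call a state *$M$-bounded* if $\|f\|_r\le M$ and $\|P_j\bar f\|_r\le M$ for $1\le j\le L$.

**Lemma 5** (One block). *Let $f$ be $M$-bounded, put $h=\Gamma\bar f$, and write $\mathsf Sf=v_h+\zeta$. For every fixed $\psi$, every $x$ and every $j\ge1$,*
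$$[\![(\psi,\bar\zeta)]\!]\preceq Mn^{-1/2}\|\psi\|_{r'},\tag{11}$$
$$[\![\zeta(x,\omega)]\!]+[\![P_j\bar\zeta(x)]\!]\preceq M\sqrt{d/n}+\delta\|h\|_\circ.\tag{12}$$

*Proof.* Additive constants do not affect the output of a block. Let $f^j$ be the state after $j$ layers, shifted so that $\int\bar f^j\,d\nu=0$. Let $\xi_j$ be the error of the next layer, and put $M_j=[\![\,\|f^j\|_r]\!]$. For $1\le j\le L$,
$$f^j=P_j\bar f+\sum_{i\le j-2}P_{j-1-i}\bar\xi_i+\Bigl(\xi_{j-1}-\int\bar\xi_{j-1}\,d\nu\Bigr).\tag{13}$$
The conditional mean of $f^{i+1}(x,\omega)$ given the first $i$ layers is $P_1\bar f^i(x)$. By Jensen's inequality and Lemma 4, every fixed $\psi$ of mean zero satisfies
$$[\![(\psi,\bar\xi_i)]\!]\preceq n^{-1/2}(M_i+M_{i+1})\|\psi\|_{r'}.\tag{14}$$
Apply (14) to the functions of Lemma 2(b), using (4). Apply the pointwise bound of Lemma 4 to the last term of (13). This gives
$$[\![f^j(x,\omega)-P_j\bar f(x)]\!]\preceq\sum_{i<j}\bigl(\sqrt{d/n}+2^{i-j}\delta\bigr)M_i.\tag{15}$$

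We use (15) twice. First, $M_0\le2M$ and $M_j\le M+o(1)\max_{i<j}M_i$, so all $M_j\le2M$. Second, for $j\ge L/2$, Lemma 2(c) and (9) give
$$M_j\le A+o(1)\sum_{i<j}2^{i-j}M_i,\qquad\text{where }A\preceq\|h\|_\circ+M\sqrt{d/n}.$$
By induction, $M_j\le2A+2M(3/4)^{j-L/2}$ for all $j\le L$; for $j\le L/2$ this follows from $M_j\le2M$. Consequently $\sum_{i\le L}2^{i-L}M_i\lesssim A+M/n$.

Now (15) and Lemma 2(c) give the first bound in (12) for $f^L-v_h$. The second follows in the same way from
$$P_j\bar f^L=P_{L+j}\bar f+\sum_{i<L}P_{L+j-1-i}\bar\xi_i.$$
Next take $j=0$ in this identity, pair it with $\psi$, and move the operators onto $\psi$. Then (14), Lemma 2(a,c) and $\|P_0\psi\|_{r'}\le2\|\psi\|_{r'}$ give (11) for $f^L-v_h$.

It remains to subtract the mean $\hat c$ of $f^L$ over the last batch. Since $\int v_h\,d\mu=0$, its conditional expectation is $(d\mu/d\nu,\bar f^L-v_h)$. The bound just proved and (5) give $[\![\hat c]\!]\preceq M/\sqrt n$. So both estimates hold for $\zeta=f^L-v_h-\hat c$. ∎

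Call a state *$(\gamma,a)$-good* if $h=\Gamma\bar f$ satisfies
$$\|h-\gamma e_k\|_\infty\le a/\sqrt s,\qquad\|f-v_h\|_r\le a,\qquad\|P_j\bar f-v_h\|_r\le a\quad(1\le j\le L).$$
For $|\gamma|\le4$, the first condition gives $\|h\|_\circ\lesssim1+a$. By (9), a good state is then $M$-bounded with $M\preceq1+a$.

**Lemma 6** (One step of the network). *Each statement holds with probability $1-O(n^{-4})$.*

*(a) Let $f$ be $M$-bounded, with $\|\Gamma\bar f-\gamma e_k\|_\infty\le a/\sqrt s$ and $|\gamma|\le4$. Then $\mathsf Sf$ is $(\gamma,a'')$-good with $a''\preceq a+M\sqrt{d/n}+\delta$.*

*(b) Let $f$ be $(\gamma,a)$-good and $f'$ be $(\gamma',a')$-good, with $|\gamma|,|\gamma'|\le3/2$ and $a,a'\le\sqrt s/2$. Then $\mathsf S(\mathsf Sf\cdot\mathsf Sf')$ is $(\gamma'',a'')$-good with*
$$\gamma''=\gamma\gamma'+O\Bigl(\frac{a+a'}{\sqrt s}\Bigr),\qquad a''\preceq\frac{(1+a)(1+a')}{\sqrt\Lambda}+\delta.$$

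*Proof.* (a) The new coefficient vector is $h+\Gamma\bar\zeta$. By (7), (4), (11) and (3),
$$\sqrt s\,\|\Gamma\bar\zeta\|_\infty\preceq M\sqrt{s/(np)}=M\sqrt{d/n}.$$
By (9), $\|v_{\Gamma\bar\zeta}\|_r$ obeys the same bound. Fubini's theorem, (12) and (3) bound $\|\zeta\|_r$ and $\|P_j\bar\zeta\|_r$ as required. We have used (3) at most $O(n)$ times.

(b) Write $\mathsf Sf=v_h+\zeta$ and $\mathsf Sf'=v_{h'}+\zeta'$. Let $g$ be their product and put $K=(1+a)(1+a')$. The two blocks use disjoint batches and disjoint coins. So $\zeta$ and $\zeta'$ are independent, and $\bar g=(v_h+\bar\zeta)(v_{h'}+\bar\zeta')$. Using independence at each fixed $x$, then (12) and (9), we get $[\![\,\|g\|_r]\!]\preceq K$.

Let $\psi$ and $A$ satisfy the hypothesis of (4). We have
$$(\psi,\bar g-v_hv_{h'})=\bigl(\psi(v_h+\bar\zeta),\bar\zeta'\bigr)+(\psi v_{h'},\bar\zeta).$$
Apply (11) to both terms, conditioning on $\zeta$ in the first, and then use (4). This gives
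$$[\![(\psi,\bar g-v_hv_{h'})]\!]\preceq AK/\sqrt n.$$
Take $\psi=\psi_{j,x}$, with $A\lesssim\sqrt n$. Lemma 3, Fubini's theorem and (3) show that $g$ is $M$-bounded with $M\preceq K$. Taking $\psi=\chi_l$ instead gives
$$\sqrt s\,\|\Gamma\bar g-J(h\odot h')\|_\infty\preceq K\sqrt{d/n}.$$
Set $\gamma''=h(k)h'(k)$. Every other entry of $h\odot h'$ is at most $aa'/s$ in absolute value. Hence
$$\sqrt s\,\|J(h\odot h')-\gamma''e_k\|_\infty\le2aa'/\sqrt s+4\sqrt s/d\lesssim K/\sqrt s.$$
Part (a), applied to $g$, completes the proof. ∎

*Proof of Theorem 1.* The input state is $x(k)$ plus Gaussian noise. By Lemma 3, it is $M$-bounded with $M\preceq1+\sigma$. Its coefficient vector is $\gamma_1Je_k$, where
$$\gamma_1=c_2^{-1}\int\phi\,x(1)(1-x(2))\,d\nu\approx1.$$
This vector is within $2/d\le\delta/\sqrt s$ of $\gamma_1e_k$ in sup norm.

Put $\beta_b=\Lambda^{(1-b/D)/2}$. Then $1\le\beta_b\le\sqrt s$ for $1\le b\le D$, and $\beta_b\beta_1/\sqrt\Lambda=\beta_{b+1}$. The hypothesis reads $\sigma\sqrt{d/n}\le\delta\beta_1$. By Lemma 6(a), $U^{(1)}$ is $(\gamma_1,a_1)$-good with $a_1\preceq\delta\beta_1$, so $a_1\le\sqrt\delta\,\beta_1$.

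We claim that $U^{(b)}$ is $(\gamma_b,a_b)$-good with
$$a_b\le\delta^{1/4}\beta_b,\qquad\gamma_b=1+O(b\log^{-3}n).$$
This holds for $b=1$. If $D\ge2$, then $\beta_1\ge\Lambda^{1/4}\ge\delta^{-1/2}$, so $1+a_1\le2\sqrt\delta\,\beta_1$. Also $1+a_b\le2\beta_b$. Lemma 6(b) therefore gives $a_{b+1}\preceq\sqrt\delta\,\beta_{b+1}$ and $\gamma_{b+1}=\gamma_b+O(\log^{-3}n)$, which closes the induction.

Since $\beta_D=1$, the final state $f$ is $(1+o(1),\delta^{1/4})$-good. Moreover, $v_{Je_k}(x)=x(k)+o(1)$ uniformly in $x$. By (9), $\|f-x(k)\|_r=o(1)$. By (3), each unused vertex has $u_i^{(D)}(k)=x_i(k)+o(1)$ except with probability $n^{-5}$.

A union bound over steps, coordinates, vertices, the two runs and the two graphs shows that $Z$ and $Z'$ equal the true feature matrices. Under the original law, two given rows of $X$ coincide with probability $(1-2p(1-p))^d\le e^{-s}$. So all rows are distinct with probability $1-o(1)$, and then $\pi^*$ is the only assignment of cost zero. ∎

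## D PROOFS OF THE IMPOSSIBILITY RESULTS

We return to the unconditioned model. Generate $X$ by drawing $\tilde X$ with the same law and an independent uniform permutation $\tau$ of $[d]$, and letting column $k$ of $X$ be column $\tau(k)$ of $\tilde X$. Then $\tau$ is independent of $(\tilde X,E)$.

Let $A=\tilde X-p\mathbf 1\mathbf 1^\top$, with columns $A_l$. With probability $1-o(1)$,
$$s/2\le|\tilde x_j|\le2s\ \text{ for all }j,\qquad\|A\|_{\rm op}^2\le2np.\tag{16}$$
The first part is the Chernoff bound, and it implies that all rows $a_j$ of $A$ satisfy $\|a_j\|^2\le3s$. The second follows from Proposition 4 applied to $\sum_ja_ja_j^\top\mathbb 1\{\|a_j\|^2\le3s\}$, since $np/s=n/d\gg\log n$.

Condition on $\tilde X$ satisfying (16), on $E$, and on the randomness of the network. Only $\tau$ and $\mathcal E$ remain random. Fix $i$, and let $S$ be the support of $\tilde x_i$.

**Lemma 7** (Spread-out shifts rarely change a sign). *Suppose that matrices $\Delta_1,\dots,\Delta_N$ have a Gram matrix of operator norm at most $R$. Let $H$ be a polynomial of degree at most $D$, with $D$ fixed, and let $l$ be uniform on $[N]$ and independent of $\mathcal E$. If $(1+R)^D/N\to0$, then, uniformly in $H$,*
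$$\mathbb P\bigl(\mathbb 1\{H(\mathcal E+\Delta_l)\ge0\}\ne\mathbb 1\{H(\mathcal E)\ge0\}\bigr)\to0.$$

*Proof.* The case $H=0$ is trivial, so normalize $\mathbb EH(\mathcal E)^2=1$. The Gram matrix of the tensors $\Delta_l^{\otimes j}$ is a principal submatrix of the $j$th Kronecker power of the original Gram matrix. Its norm is therefore at most $R^j$. The Hermite expansion gives $\mathbb E\|\nabla^jH(\mathcal E)\|^2\le D^j$. Hence
$$\sum_l\mathbb E\langle\nabla^jH(\mathcal E),\Delta_l^{\otimes j}\rangle^2\le(RD)^j.$$
By Taylor's formula, $\mathbb E(H(\mathcal E+\Delta_l)-H(\mathcal E))^2\le C_D(1+R)^D/N$ for a constant $C_D$.

For any $\eta>0$, the sign can change only if $|H(\mathcal E)|\le\eta$ or the difference exceeds $\eta$. By Proposition 3 and Chebyshev's inequality, this has probability at most $O(D\eta^{1/D})+C_D(1+R)^D/(N\eta^2)$. Let $\eta\to0$ slowly. ∎

*Proof of Theorem 2.* Fix an integer $b$ and distinct coordinates $k_1,\dots,k_b$. For $\epsilon\in\{0,1\}^b$, let $\mathcal L_\epsilon$ be the law of $(z_i(k_1),\dots,z_i(k_b))$ given the pattern $(x_i(k_1),\dots,x_i(k_b))=\epsilon$. We claim that these laws are within $o(1)$ of each other in total variation, uniformly in the coordinates.

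It suffices to compare patterns that differ in one entry, say the first. The law of $(\tau(k_2),\dots,\tau(k_b))$ is the same under both patterns, so condition on these values. Let $\mathcal R$ be the set of the other $d-b+1$ values. Let $\tau_0$ be a uniform permutation with the prescribed values, and put $l_0=\tau_0(k_1)$.

For $l\in\mathcal R$, obtain $\tau_l$ from $\tau_0$ by exchanging the values $l$ and $l_0$. For fixed $l$, the permutation $\tau_l$ is uniform subject to the prescribed values and $\tau_l(k_1)=l$. So the two patterns are realized by drawing $l$ uniformly from $\mathcal R\cap S$ or from $\mathcal R\setminus S$, independently of $\tau_0$. Both sets have at least $s/3$ elements, so $l=l_0$ has probability $o(1)$.

Fix $\tau_0$. Let $X_0$ be its feature matrix with column $k_1$ replaced by $p\mathbf 1$. For $l\ne l_0$, the feature matrix of $\tau_l$ is $X_0+\sigma\Delta_l$, where
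$$\sigma\Delta_l=A_le_{k_1}^\top+(A_{l_0}-A_l)\,e_{\tau_0^{-1}(l)}^\top.$$
The indices $\tau_0^{-1}(l)$ are distinct and differ from $k_1$. So for every vector $c$ supported on $\mathcal R\setminus\{l_0\}$, (16) gives
$$\sigma^2\Bigl\|\sum_lc_l\Delta_l\Bigr\|^2=\|Ac\|^2+\sum_lc_l^2\|A_{l_0}-A_l\|^2\le6np\,\|c\|^2.$$
Thus the Gram matrix has norm at most $R=6np/\sigma^2=o(s^{1/D})$.

Apply Lemma 7 to each of the $b$ polynomials $F_{ik_j}(X_0+\sigma\,\cdot)$. Under either pattern, with probability $1-o(1)$, the $b$ outputs equal those on the input $X_0+\sigma\mathcal E$. This input has the same law under both patterns, which proves the claim.

The case $b=1$ gives the first assertion conditionally on $\tilde X$. Conditioning on $x_i(k)$ tilts the law of $\tilde X$ by the density $|S|/s$ or $(d-|S|)/(d-s)$. Both tend to one in $L^1$, so the unconditional assertion follows.

For the second assertion, choose $k_1,\dots,k_b$ uniformly at random. Given $\tau$ and $\mathcal E$, the law of the pattern depends only on $|S|$. The pattern is therefore independent of the event $\{z_i=x_i\}$. Since $\tau$ is uniform, it is also independent of $(k_1,\dots,k_b)$. Hence
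$$2^b\,\mathbb P(z_i=x_i)=\sum_\epsilon\mathbb P(z_i=x_i\mid\text{pattern}=\epsilon)\le\mathbb E\sum_\epsilon\mathcal L_\epsilon(\{\epsilon\})=1+o(1).$$
As $b$ is arbitrary, $\mathbb P(z_i=x_i)\to0$. ∎

*Proof of Theorem 3.* Replacing the rows of $W_i$ by an orthonormal basis of their span loses no information. Given $\tau$, the divergence of $W_iY$ from $W_i(p\mathbf 1\mathbf 1^\top+\sigma\mathcal E)$ is then
$$\frac{\|W_iA\|^2}{2\sigma^2}\le\frac{w\,np}{\sigma^2}=o(s\log d).$$
The reference law does not depend on $\tau$, so this bounds the mutual information between $x_i$ and $W_iY$. The vector $x_i$ is uniform on $\binom d{|S|}$ possibilities. Since $s\le\sqrt d$,
$$\log\binom d{|S|}\ge\frac s2\log\frac d{2s}\gtrsim s\log d.$$
Fano's inequality gives $\mathbb P(z_i=x_i)\to0$. ∎
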